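# Sequential Group Composition: Exact Learning Curves and the Cost of Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Does gradient flow really teach a two-layer network a finite group one irreducible representation at a time? Marchetti et al. (2026) derived this picture for products of $k$ group elements, within an approximate model of training and under an unproved alignment assumption. We prove it for the flow itself, from Gaussian initialization and at a width polylogarithmic in the inverse initialization scale. Each representation follows a logistic curve with an explicit rate, and alignment becomes a conclusion. The theorem covers every finite group, every $k\ge2$, and every centered encoding whose Fourier coefficients are multiples of unitary matrices. It fails without this last condition. We also determine the exponential growth rate of the width needed for an exact solution with a generic encoding: it is the largest dimension of an irreducible representation. In particular, polynomial width suffices for Abelian groups.

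## 1. Introduction

Networks trained from small weights often learn in stages, and algebraic tasks let us name what each stage acquires. In *sequential group composition*, a network reads encoded elements of a finite group $G$ and regresses the encoding of their product:
$$(g_1,\dots,g_k)\longmapsto g_1\cdots g_k .$$

The main result of Marchetti et al. (2026, Theorems 4.1 and 4.3) says that two-layer networks acquire the irreducible representations (irreps) of $G$ in decreasing order of a Fourier score, and that $(k+1)2^kn^{k+1}$ neurons suffice for an irrep of dimension $n$. Their argument replaces gradient flow by the Alternating Gradient Flows (AGF) model. It assumes that enough neurons activate together and stay aligned to one irrep (their Assumption 4.2), and it takes these neurons to a global minimizer of the restricted loss. They also argue that the factor $2^k$ is necessary.

**Our contributions.** We strengthen both the dynamical claim and the width bound.

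1. **Exact learning curves (Section 4.1).** For *isotropic* encodings, we describe the finite-width flow uniformly in time, with no assumption on its trajectory. These encodings include the centered one-hot encoding of any group and all centered encodings of Abelian groups.
2. **A sharp hypothesis (Section 4.2).** If an invertible Fourier coefficient has unequal singular values, then at large width part of its irrep is still missing well after the predicted time.
3. **The optimal growth rate of width (Section 5).** We replace $2^k$ by $4k^3$ and prove a lower bound with the same exponential rate. Exponential width is necessary exactly when $G$ is non-Abelian.

## 2. Related Work

**Mechanistic interpretability.** Fourier features were found in networks trained on modular addition (Nanda et al., 2023) and on other groups (Chughtai et al., 2023). He et al. (2026) prove that neurons converge to a single irrep, with rank-one Fourier coefficients, in a small-logit first stage of cross-entropy training. They treat $k=2$ with one-hot inputs, and for Abelian groups they use uniform phases to cancel cross terms. We use the same rank-one geometry and a matrix version of that averaging. We follow all weights together, for every $k$, through all drops of the loss.

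**Learning dynamics.** Kunin et al. (2025) introduced AGF and proved it exact for diagonal linear networks. Logistic learning curves go back to Saxe et al. (2014). Stepwise tensor decomposition is studied by Ge et al. (2021) and Yarotsky et al. (2026) for orthogonal and diagonal targets. Non-Abelian groups instead give matrix multiplication tensors. Symmetry reduces infinite-width dynamics in Hajjar and Chizat (2022) and, for Abelian group tasks, in Wang and Wang (2025). Glasgow and Bruna (2026) obtain uniform-in-time finite-width bounds under a convergence assumption on the infinite-width loss. We need no such assumption.

**Computational expressivity.** The argument for $2^k$ in Marchetti et al. rests on the Waring rank of a square-free monomial (Carlini et al., 2012). That rank constrains only neurons whose preactivations are linear in the factors being multiplied. For $k=2$, Kunin et al. (2026) bound the width below by the dimension of the output span. Our lower bound is a flattening argument in the style of Nisan (1991). Our construction runs the duality trick of Saxena (2008) in reverse, using interpolation as in Ben-Or's formula (see Shpilka and Wigderson, 2001). It also borrows an open-set argument from Blekherman and Teitler (2015).

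## 3. A Sequence Task and Its Block Structure

### 3.1 Brief Primer on the Real Group Algebra

We identify $\mathbb R^{G}$ with the group algebra. Its product is convolution, and $a^*[g]=a[g^{-1}]$. It is an orthogonal sum of two-sided ideals $B_\rho$, called *blocks*, one for each irrep $\rho$ up to conjugation. Each block is isomorphic to a matrix algebra over $\mathbb D=\mathbb R$, $\mathbb C$ or $\mathbb H$, with $*$ becoming the conjugate transpose (Serre, 1977).

Write $a^\rho$ for the component of $a$ in $B_\rho$, and $[a]_\rho$ for its matrix. Then
$$\langle a^\rho,b^\rho\rangle=\frac{D_\rho}{|G|}\operatorname{Re}\operatorname{Tr}\big([a]_\rho[b]_\rho^\dagger\big).\tag{1}$$
Here $D_\rho$ equals the dimension $n_\rho$ if $\rho$ can be written with real matrices, and $2n_\rho$ otherwise. Up to multiplicity, $[a]_\rho$ has the same singular values as the Fourier coefficient $\widehat a[\rho]=\sum_ga[g]\rho(g)^\dagger$. Let $\mathcal J$ be the set of nontrivial irreps up to conjugation.

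### 3.2 The Network and Its Training

Fix $k\ge2$ and put $d=k+1$. An *encoding* is a nonzero $x\in\mathbb R^G$ with zero mean. It represents $g$ by $x_g[h]=x[gh]$. Let $\mathcal S=\{\rho\in\mathcal J:x^\rho\ne0\}$ and $J=|\mathcal S|$. The target is
$$y(\mathbf g)=x_{g_1\cdots g_k}=\sum_{\rho\in\mathcal S}y_\rho(\mathbf g),\qquad y_\rho(\mathbf g)=(x^\rho)_{g_1\cdots g_k}.$$
A network with neurons $\theta_i=(u^i_1,\dots,u^i_k,w^i)\in(\mathbb R^G)^d$ computes
$$f(\mathbf g)=\sum_{i=1}^Hw^i\,\sigma\Big(\sum_{j=1}^k\langle u^i_j,x_{g_j}\rangle\Big),$$
where $\sigma$ is a monic polynomial of degree $k$ with $\sigma(0)=0$. The loss is $\mathcal L=\frac12\|y-f\|^2$, in the $L^2$ norm for uniform $\mathbf g\in G^k$.

Training is exactly as in Marchetti et al. The initial neurons are $\theta_i(0)=\alpha\xi_i$ with independent standard Gaussian $\xi_i$, and they follow the rescaled gradient flow
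$$\frac{d\theta_i}{ds}=-\|\theta_i\|^{1-k}\,\nabla_{\theta_i}\mathcal L .\tag{2}$$
Their time variable is $t=s/\log(1/\alpha)$. We measure how small the initialization is by
$$\Lambda=\frac1d\log\frac1{H\alpha^d}.$$

## 4. Exact Feature Learning Dynamics

### 4.1 One Logistic Curve per Irrep

**Assumption on $x$.** Put $\mu_\rho=\|\widehat x[\rho]\|_{\rm op}$. We call $x$ *isotropic* if every $\widehat x[\rho]$ is $\mu_\rho$ times a unitary matrix. For any encoding, define
$$\lambda_\rho=\frac{k!}{|G|^{(k+1)/2}\,(k+1)^{(k-1)/2}}\cdot\frac{\mu_\rho^{\,k+1}}{D_\rho^{(k-1)/2}},\qquad T=\frac{2\Lambda}{\min_{\rho\in\mathcal S}\lambda_\rho}.$$
The second factor of $\lambda_\rho$ is the score of Marchetti et al., with quaternionic irreps counted as non-real. Scores may be tied.

**Theorem 4.1.** *Let $x$ be isotropic and $\sigma(z)=z^k$. There is a constant $C=C(G,x,k)$ with the following property. If $\Lambda\ge C$ and $H\ge\Lambda^{4J+7}$, there are deterministic times $s_\rho$ with $|s_\rho-\Lambda/\lambda_\rho|\le C$ such that, with probability at least $1-C/\Lambda$:*

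1. *For all $s\ge0$,*
$$\Big\|f(s)-\sum_{\rho\in\mathcal S}\frac{y_\rho}{1+e^{-(k+1)\lambda_\rho(s-s_\rho)}}\Big\|\le\Lambda^{-2}.$$
2. *There are disjoint sets of neurons $I_\rho$, $\rho\in\mathcal S$, and for each $i\in I_\rho$ a fixed unit vector $\omega_i$ whose $d$ components lie in $B_\rho$ and have rank one over $\mathbb D$, such that for $C\log\Lambda\le s\le T$,*
$$\max_{i\in\bigcup I_\rho}\Big\|\frac{\theta_i(s)}{\|\theta_i(s)\|}-\omega_i\Big\|\le\Lambda^{-2},\qquad\sum_{i\notin\bigcup I_\rho}\|\theta_i(s)\|^{d}\le\Lambda^{-2}.$$

Part 2 is a quantitative form of the alignment assumption, valid until well after the last drop of the loss. Part 1 gives the staircase. If $\alpha\to0$ with $\log^{4J+7}(1/\alpha)\le H\le\alpha^{-o(1)}$, then for every $t\notin\{1/\lambda_\rho\}$,
$$\mathcal L\longrightarrow\frac12\sum_{\rho\in\mathcal S:\ \lambda_\rho t<1}\|x^\rho\|^2\quad\text{in probability}.$$

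**Mechanism.** While the output is still negligible, a positive fraction of the neurons settles on each irrep. Their law is invariant under a compact group, which forces their mean output to be a multiple of $y_\rho$. Each class then only has to grow in norm. The proof shows that sampling errors are amplified by only a power of $\Lambda$, and that unsettled neurons cannot overtake the others.

**General activations.** A *sign-symmetric* initialization draws $H/2^k$ Gaussian neurons and replaces each by its $2^k$ copies $(\varepsilon_1u_1,\dots,\varepsilon_ku_k,\varepsilon_1\cdots\varepsilon_kw)$, with $\varepsilon\in\{\pm1\}^k$.

**Corollary 4.2.** *With a sign-symmetric initialization and $H\ge2^k\Lambda^{4J+7}$, Theorem 4.1 holds for every activation of Section 3.2.*

### 4.2 Limits of the Staircase: Anisotropic Encodings

Marchetti et al. allow any invertible $\widehat x[\rho]$. In that generality, the operator norm does not determine when an irrep has been learned.

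**Proposition 4.3.** *Let $\sigma(z)=z^k$, and suppose $\widehat x[\rho]$ has a singular value $\nu$ with $0<\nu<\mu_\rho$. Fix $0<\tau<(\mu_\rho/\nu)^2/\lambda_\rho$. There is an orthogonal projection $\Pi$ of the output space, with $\Pi y=\Pi y_\rho\ne0$, such that for every sufficiently large fixed $\Lambda$,*
$$\mathbb P\big(\|\Pi f(s)\|\le2/\Lambda\ \text{ for all }s\le\tau\Lambda\big)\to1$$
*as $H\to\infty$ along multiples of $2^d$.*

Thus, among encodings whose Fourier coefficients are invertible or zero, the conclusion of Theorem 4.1 holds if and only if $x$ is isotropic. Appendices A and B contain the proofs for this section.

## 5. Cost of Width: The Role of Commutativity

Let $H_k^*$ be the least width at which some network has zero loss. Isotropy plays no role here.

**Theorem 5.1.** *Suppose $\widehat x[\rho]$ is invertible for every nontrivial $\rho$, as holds for the centered one-hot encoding and for almost every encoding. For every activation of Section 3.2,*
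$$\frac1{k+1}\sum_{\rho\in\mathcal J}n_\rho^{\,2\lceil k/2\rceil}\ \le\ H_k^*\ \le\ 4k^3(k+1)\sum_{\rho\in\mathcal J}n_\rho^{\,k+1}.$$
*In particular, $\lim_{k\to\infty}(H_k^*)^{1/k}=\max_\rho n_\rho$.*

The earlier upper bound has $2^k$ in place of $4k^3$, so its growth rate is twice the true one. For odd $k$, our two bounds differ by a polynomial in $k$ that does not depend on $G$. For Abelian groups, $O(k^4|G|)$ neurons suffice.

The saving arises because the first layer can apply any centered function to each input. In particular it can apply a truncated logarithm, which turns a product into a sum. The proof is in Appendix C.

## 6. Discussion

The stepwise picture of group learning holds for the rescaled gradient flow with isotropic encodings. The exponential cost of shallow composition comes entirely from non-commutativity.

**Limitations.** The constant in Theorem 4.1 is not explicit, and the width must grow slowly as $\alpha\to0$. We do not treat fixed width or a learning rate common to all neurons. For non-monomial activations we use a sign-symmetric initialization. Theorem 5.1 does not say that training finds the narrow solutions.

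**From isotropic to general encodings.** Proposition 4.3 concerns very large widths. The full trajectory for anisotropic encodings remains open, in particular at polylogarithmic width.

## Appendix A. Geometry of a Single Neuron

Constants $C$ depend only on $(G,x,k)$ and may change between lines. Differential inequalities for Lipschitz functions are meant almost everywhere. Until Section B.2 we assume that $x$ is isotropic and $\sigma(z)=z^k$.

For $\theta=(u_1,\dots,u_k,w)$ put $z_j=xu_j^*$, so that $\langle u_j,x_g\rangle=z_j[g]$. Define
$$\Phi(\theta)(\mathbf g)=w\Big(\sum_jz_j[g_j]\Big)^k,\qquad\Phi^\times(\theta)(\mathbf g)=k!\,w\prod_jz_j[g_j].$$
As in Marchetti et al., the average of $\Phi$ over the $2^k$ sign copies of $\theta$ is $\Phi^\times(\theta)$. Indeed, the only monomial of degree at most $k$ that is odd in every $z_j$ is their product.

Write $r=\|\theta\|$ and $q_\rho=\|\theta^\rho\|$. With $R=y-f$, the flow (2) is $\dot\theta_i=X_R(\theta_i)$, where
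$$X_R(\theta)=r^{2-d}\,\nabla\langle R,\Phi(\theta)\rangle .$$
This field is linear in $R$, homogeneous of degree one in $\theta$, and smooth away from $0$. It is therefore $C\|R\|$-Lipschitz. Since $\|R\|$ is nonincreasing, solutions exist for all time and no neuron reaches $0$. We abbreviate $X_\rho=X_{y_\rho}$ and $U_\rho(\theta)=\langle y_\rho,\Phi(\theta)\rangle$.

### A.1 Utility and Symmetry

We first restate the utility computation of Marchetti et al. in real coordinates. The function $y_\rho$ has zero mean in each $g_j$, so only the term $\Phi^\times$ correlates with it. By (1),
$$U_\rho(\theta)=\frac{k!}{|G|^k}\langle z_1\cdots z_k,\,x^\rho w^*\rangle=\kappa_\rho F(A),\qquad F(A)=\operatorname{Re}\operatorname{Tr}(A_1\cdots A_d).\tag{3}$$
Here $\kappa_\rho=d^{d/2-1}\lambda_\rho$ and
$$(A_1,\dots,A_d)=\mu_\rho^{-1}\sqrt{D_\rho/|G|}\;\big([z_1]_\rho,\dots,[z_k]_\rho,[xw^*]_\rho^\dagger\big).$$
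Formula (3) holds for every encoding. Isotropy makes $\theta^\rho\mapsto A$ an isometry for the Frobenius norm.

Let $\Gamma_\rho$ be the compact group of maps $A_j\mapsto Q_jA_jQ_{j+1}^\dagger$, with $Q_j$ unitary over $\mathbb D$ and indices modulo $d$. If $\mathbb D=\mathbb C$, we adjoin simultaneous complex conjugation. We let $\Gamma_\rho$ fix the other blocks. It preserves the norm and every $U_{\rho'}$.

**Lemma A.1.** *If $\theta=\theta^\rho$, the average of $\Phi$ over the $\Gamma_\rho$-orbit of $\theta$ is $U_\rho(\theta)\,y_\rho/\|y_\rho\|^2$.*

*Proof.* The choices $Q_j=\pm I$ produce all sign copies, so we may average $\Phi^\times$ instead.

We claim that every invariant real $d$-linear form is a multiple of $F$. For $\mathbb D=\mathbb R$ or $\mathbb H$, the block complexifies to $\operatorname{End}(\mathbb C^{n_\rho})$, and the unitary group over $\mathbb D$ acts irreducibly on $\mathbb C^{n_\rho}$. Each $Q_j$ acts on one copy of this space and one copy of its dual, so Schur's lemma leaves a single invariant.

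For $\mathbb D=\mathbb C$, split the form into parts that are linear or antilinear in each argument. The scalars $Q_j=e^{\mathrm i\varphi}I$ force adjacent arguments to have the same type. Schur's lemma leaves the trace and its conjugate, and conjugation invariance leaves $F$. This proves the claim.

The average of $A_1\otimes\dots\otimes A_d$ is therefore a multiple of the tensor $F$. The linear map $\mathcal T:A_1\otimes\dots\otimes A_d\mapsto\Phi^\times(\theta)$ is a multiple of an isometry onto $B_\rho^{\otimes d}$. This space contains $y_\rho$ because $B_\rho$ is a two-sided ideal. By (3), $\mathcal T^*y_\rho=\kappa_\rho F$, so $\mathcal TF$ is a multiple of $y_\rho$. Pairing with $y_\rho$ gives the coefficient. ∎

### A.2 Attraction to the Maximizers

For $\rho\in\mathcal S$, define the scale-invariant *deficit* $V_\rho$ by
$$U_\rho=\frac{\lambda_\rho}d\,r^d\,(1-V_\rho),\qquad v_\rho=\sqrt{V_\rho}.$$
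The bound $F(A)\le\prod_j\|A_j\|_F\le d^{-d/2}q_\rho^d$ gives
$$1-V_\rho\le(q_\rho/r)^d.\tag{4}$$
Hence $V_\rho\ge0$ and $\|\theta-\theta^\rho\|\le v_\rho r$.

**Lemma A.2.** *The unit vectors with $V_\rho=0$ form one $\Gamma_\rho$-orbit, and their components have rank one. On the unit sphere, $\|\nabla V_\rho\|\le Cv_\rho$. There is $v_0>0$ such that also $\|\nabla V_\rho\|\ge v_\rho/C$ wherever $v_\rho\le v_0$.*

*Proof.* Since $d\ge3$, any one Frobenius norm in the bound on $F$ can be replaced by an operator norm. Equality thus forces $A_j=d^{-1/2}p_j\tilde p_j^\dagger$ for unit vectors with $\prod_j\tilde p_j^\dagger p_{j+1}=1$. After absorbing unit scalars, $\tilde p_j=p_{j+1}$. This is the orbit of the point $A_j=d^{-1/2}E_{11}$.

Perturb this point by a tangent vector $h$ of the sphere. Let $\epsilon_j$ be the $(1,1)$ entry of its $j$th matrix, $\mathbf r_j$ the rest of the first row, $\mathbf c_j$ the rest of the first column, and $N_j$ the remaining submatrix. Tangency means $\sum_j\operatorname{Re}\epsilon_j=0$. The quadratic term of $2V_\rho/d$ is
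$$\begin{aligned}&\|h\|^2-2\sum_{i<j}\operatorname{Re}(\epsilon_i\epsilon_j)-2\sum_j\operatorname{Re}(\mathbf r_j\mathbf c_{j+1})\\&\quad=2\sum_j(\operatorname{Re}\epsilon_j)^2+\Big|\sum_j\epsilon_j\Big|^2+\sum_j\|\mathbf r_j^\dagger-\mathbf c_{j+1}\|^2+\sum_j\|N_j\|^2+\|h-h^\rho\|^2 .\end{aligned}$$
Its kernel consists of the vectors $(Y_jE_{11}-E_{11}Y_{j+1})_j$ with $Y_j$ skew-Hermitian. This is the tangent space of the orbit. So the Hessian is positive definite normal to a compact orbit, and Taylor's formula gives the lower bound. The upper bound holds for every smooth nonnegative function on a sphere. ∎

Now consider a neuron driven by a residual $R=\sum_{\rho\in\mathcal S}c_\rho y_\rho+e$ with $0\le c_\rho\le1$. At a unit vector $\omega$ we have $X_\rho=\lambda_\rho(1-V_\rho)\omega-\frac{\lambda_\rho}d\nabla V_\rho$. Also, $\nabla U_{\rho'}$ has degree $k\ge2$ in $\theta^{\rho'}$. Therefore
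$$\|X_\rho(\theta)-\lambda_\rho\theta\|\le Cv_\rho r,\qquad\|X_{\rho'}(\theta)\|\le Cv_\rho^2r\quad(\rho'\ne\rho).\tag{5}$$
It follows that $\dot V_\rho\le-c_\rho\frac{\lambda_\rho}d\|\nabla V_\rho(\theta/r)\|^2+Cv_\rho(v_\rho^2+\|e\|)$. By Lemma A.2, there is $\gamma_0>0$ with
$$\dot v_\rho\le-2\gamma_0c_\rho v_\rho+C(v_\rho^2+\|e\|)\qquad\text{when }v_\rho\le v_0.\tag{6}$$
Euler's identity gives $q_\rho\dot q_\rho\le\lambda_\rho c_\rho(1-V_\rho)r^2+C\|e\|rq_\rho$. With (4), this yields
$$\dot q_\rho\le\lambda_\rho c_\rho(1-V_\rho)_+^{1-2/d}q_\rho+C\|e\|r\le\lambda_\rho c_\rho\frac{q_\rho^2}r+C\|e\|r .\tag{7}$$
The last bound also holds for blocks outside $\mathcal S$, with $\lambda_\rho=0$.

### A.3 The Flow at Zero Output

Let $\phi_s$ be the flow of $X_y$. This is the case $c_\rho\equiv1$, $e=0$.

**Lemma A.3.** *There is $0<\gamma\le\min_{\mathcal S}\lambda_\rho$ such that, for $\rho\in\mathcal S$ and $\xi\neq0$, the limit $\zeta_\rho(\xi)=\lim_{s\to\infty}e^{-\lambda_\rho s}\phi_s(\xi)^\rho$ exists and satisfies:*

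1. *$\|\zeta_\rho(\xi)\|\le\|\xi\|$ and $\|e^{-\lambda_\rho s}\phi_s(\xi)^\rho-\zeta_\rho(\xi)\|\le Ce^{-\gamma s}\|\xi\|$.*
2. *If $\|\zeta_\rho(\xi)\|\ge e^{-\gamma s}\|\xi\|$, the same estimate holds with $\phi_s(\xi)$ in place of $\phi_s(\xi)^\rho$.*
3. *For each $\xi$, at most one $\zeta_\rho(\xi)$ is nonzero, and it has $V_\rho=0$.*
4. *For standard Gaussian $\xi$, $\mathbb E\,\Phi(\zeta_\rho(\xi))=\beta_\rho y_\rho$ with $\beta_\rho>0$.*

*Proof.* Shrink $v_0\le\frac12$ so that (6) gives $\dot v_\rho\le-\gamma_0v_\rho$ on $\{v_\rho\le v_0\}$. Let $s_1\in[0,\infty]$ be the time of entry into this set. By (7), $q_\rho$ always grows at rate at most $\lambda_\rho$. Before $s_1$ it grows at rate at most $\lambda_\rho-\gamma$, for a small constant $\gamma\le\gamma_0$. If $s_1=\infty$, parts 1 and 2 hold with $\zeta_\rho=0$.

Otherwise, for $s\ge s_1$ we have $r\le2q_\rho\le2e^{\lambda_\rho s-\gamma s_1}\|\xi\|$ and $v_\rho\le e^{-\gamma(s-s_1)}$. By (5),
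$$\Big\|\frac d{ds}\,e^{-\lambda_\rho s}\phi_s(\xi)\Big\|\le Ce^{-\gamma s}\|\xi\|.$$
So the whole rescaled vector converges at the stated rate for $s\ge s_1$. Its limit lies in the $\rho$-block and has norm at most $e^{-\gamma s_1}\|\xi\|$. This norm bound gives part 1 for $s<s_1$. It also shows that the hypothesis of part 2 forces $s\ge s_1$.

The limit is nonzero, because $\frac d{ds}\log r\ge\lambda_\rho-Cv_\rho$ and $v_\rho$ is integrable. Thus the direction of $\phi_s(\xi)$ converges to that of $\zeta_\rho(\xi)$, which proves part 3.

Finally, $\zeta_\rho$ commutes with $\Gamma_\rho$ and is nonzero on the nonempty open set $\{v_\rho<v_0\}$. Part 4 follows from Lemma A.1 and the invariance of the Gaussian law. ∎

## Appendix B. Proofs of Feature Learning (Section 4)

### B.1 Proof of Theorem 4.1

Throughout, $\Lambda$ is sufficiently large. Define deterministic functions by
$$\dot a_\rho=d\lambda_\rho a_\rho c_\rho,\quad c_\rho=1-a_\rho,\quad a_\rho(0)=\beta_\rho e^{-d\Lambda},\quad b_\rho(s)=\exp\Big(\lambda_\rho\int_0^sc_\rho\Big).$$
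Then $a_\rho$ is the logistic curve of the theorem, with midpoint $s_\rho=\Lambda/\lambda_\rho+O(1)$. Moreover,
$$H\alpha^db_\rho^d=a_\rho/\beta_\rho,\qquad b_\rho\le Ce^\Lambda,\qquad a_\rho c_\rho\le e^{-d\lambda_\rho|s-s_\rho|}.\tag{8}$$
The error to be bounded is $e=\sum_\rho a_\rho y_\rho-f$. The residual is $\sum_\rho c_\rho y_\rho+e$, so (5)–(7) apply. Set
$$\eta=\Lambda^{-2J-3},\qquad s_0=\frac2\gamma\log\frac1\eta=O(\log\Lambda),\qquad\Delta(s)=\eta+\int_0^s\|e\|.$$

**Step 1: The initial phase.** Since $H\eta^2\ge\Lambda$, Chebyshev's inequality shows that, with probability at least $1-C/\Lambda$,
$$\frac1H\sum_i\|\xi_i\|^d\le C,\qquad\Big\|\frac1H\sum_i\Phi(\zeta_\rho(\xi_i))-\beta_\rho y_\rho\Big\|\le\eta\quad(\rho\in\mathcal S).\tag{9}$$
The rest of the proof is deterministic on this event.

Norms grow at most like $e^{Cs}$. So on $[0,s_0]$, both $\|f\|$ and $\|e\|$ are at most $Ce^{Cs_0-d\Lambda}\le e^{-2\Lambda}$. Grönwall's inequality gives
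$$\|\theta_i(s_0)-\alpha\phi_{s_0}(\xi_i)\|\le e^{-\Lambda}r_i(0).$$
Also $b_\rho(s_0)=e^{\lambda_\rho s_0}(1+O(e^{-\Lambda}))\ge\eta^{-2}/2$. Define the disjoint classes and their reference trajectories by
$$I_\rho=\{i:\|\zeta_\rho(\xi_i)\|\ge\eta\|\xi_i\|\},\qquad\bar\theta_i(s)=\alpha b_\rho(s)\zeta_\rho(\xi_i)\quad(i\in I_\rho).$$
Since $e^{-\gamma s_0}=\eta^2$, Lemma A.3 gives
$$\|\theta_i(s_0)-\bar\theta_i(s_0)\|\le C\eta\|\bar\theta_i(s_0)\|\qquad(i\in I_\rho),\tag{10}$$
$$\|\theta_i^\rho(s_0)\|\le C\eta\,b_\rho(s_0)\,r_i(0)\qquad(i\text{ in no class},\ \rho\in\mathcal S).\tag{11}$$

Let $s_*\in(s_0,T]$ be maximal with $\Delta(s_*)\le\Lambda^{-2}$. Steps 2–4 take place on $[s_0,s_*]$, whose length is at most $C\Lambda$.

**Step 2: Classified neurons follow their references.** Fix $i\in I_\rho$ and write $v=v_\rho(\theta_i)$. By (10) and Lemma A.2, $v(s_0)\le C\eta$.

While $v\le1/\Lambda$, inequality (6) gives $\dot v\le Cv/\Lambda+C\|e\|$. Hence $v\le C\Delta<1/\Lambda$, and this bound holds throughout. Integrating (6) now gives
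$$\int_{s_0}^s\big(c_\rho v+v^2+\|e\|\big)\le C(\Delta+\Lambda\Delta^2)\le C\Delta(s).$$
By (5), the vector $\vartheta=\theta_i/b_\rho$ satisfies $\|\dot\vartheta\|\le C(c_\rho v+v^2+\|e\|)\|\vartheta\|$. Together with (10), this proves
$$\|\theta_i-\bar\theta_i\|\le C\Delta\|\bar\theta_i\|,\qquad v_\rho(\theta_i)\le C\Delta,\qquad\sum_{i\in I_\rho}\|\bar\theta_i\|^d\le Ca_\rho.\tag{12}$$
The last bound comes from (8) and (9).

**Step 3: The other neurons stay small.** Fix a neuron in no class. Put $r_0=r(0)$ and $\hat r(s)=\max_{[0,s]}r$. We claim that
$$r(s)\le C\eta e^\Lambda r_0.\tag{13}$$

We first show that a neuron that has grown cannot shrink much. The gradients of different $U_\rho$ are orthogonal and $c_\rho\ge0$, so $\dot U_\rho\ge-C\|e\|r^d$. Integrating from $0$ gives $U_\rho\ge-C(r_0^d+\Lambda^{-2}\hat r^d)$. By Euler's identity,
$$\frac{d}{ds}r^d=d^2\langle R,\Phi(\theta)\rangle\ge-C\big(r_0^d+\Lambda^{-2}\hat r^d+\|e\|\hat r^d\big).$$
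Integrating from a time at which the maximum $\hat r(s)$ is attained, we obtain $r^d\ge(1-C/\Lambda)\hat r^d-C\Lambda r_0^d$. Therefore $r\ge\hat r/2$ whenever $\hat r\ge\Lambda r_0$.

Now fix $s$. If $\hat r(s)<\Lambda r_0$, then (13) is clear. Otherwise, let $s_1$ be the first time in $[s_0,s]$ with $\hat r\ge\Lambda r_0$. Choose a block $\rho$ with $q_\rho(s)\ge r(s)/\sqrt{|G|}$. By (7), the ratio $\pi=q_\rho/\hat r$ satisfies
$$\dot\pi\le C(\pi^2+\|e\|)\quad\text{on }[s_1,s].$$

Suppose $\pi\le\Lambda^{-3/2}$ at some time of this interval. While $\pi\le2\Lambda^{-3/2}$, its total increase is at most $C\Lambda^{-2}$, so it never reaches $2\Lambda^{-3/2}$ afterwards. This contradicts $\pi(s)\ge1/(2\sqrt{|G|})$.

Hence $r\le\Lambda^{3/2}q_\rho$ on $[s_1,s]$. Then (7) gives $\frac d{ds}\log q_\rho\le\lambda_\rho c_\rho+C\Lambda^{3/2}\|e\|$. Since either $s_1=s_0$ or $\hat r(s_1)=\Lambda r_0$,
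$$q_\rho(s)\le2\max\{q_\rho(s_0),\Lambda r_0\}\,\frac{b_\rho(s)}{b_\rho(s_0)},$$
where $b_\rho\equiv1$ for $\rho\notin\mathcal S$.

If $\rho\in\mathcal S$, the maximum is at most $C\eta b_\rho(s_0)r_0$, by (11) and $b_\rho(s_0)\ge\eta^{-2}/2$. If $\rho\notin\mathcal S$, the maximum is $\Lambda r_0$, because $\phi_s$ fixes that block. In both cases (13) follows, using (8). Summing with (9),
$$\sum_{i\notin\bigcup I_\rho}r_i^d\le C\eta^d.\tag{14}$$

**Step 4: Evolution of the error.** Let $\partial\Phi$ be the Jacobian of $\Phi$. Then $\dot f=KR$, where
$$K=\sum_ir_i^{2-d}\,\partial\Phi(\theta_i)\,\partial\Phi(\theta_i)^*$$
is positive semidefinite. Thus $\dot e=-Ke+\sum_\rho c_\rho(d\lambda_\rho a_\rho y_\rho-Ky_\rho)$, and
$$\frac d{ds}\|e\|\le\sum_\rho c_\rho\,\|Ky_\rho-d\lambda_\rho a_\rho y_\rho\|.$$

We have $Ky_\rho=\sum_i\Psi_\rho(\theta_i)$, where $\Psi_\rho=\partial\Phi\cdot X_\rho$ is homogeneous of degree $d$ and smooth away from $0$. Where $V_\rho=0$, it equals $d\lambda_\rho\Phi$. We split the sum into three parts.

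- *The class $I_\rho$.* By (8), its reference trajectories contribute
$$\frac{d\lambda_\rho a_\rho}{\beta_\rho H}\sum_{i\in I_\rho}\Phi(\zeta_\rho(\xi_i))=d\lambda_\rho a_\rho y_\rho+O(\eta a_\rho).$$
Here we used (9) and the bound $\|\zeta_\rho(\xi_i)\|<\eta\|\xi_i\|$ outside $I_\rho$. By (12), replacing $\bar\theta_i$ with $\theta_i$ costs $O(\Delta a_\rho)$.
- *The other classes.* They contribute $O(\Delta^2)$, by (12) and the second bound in (5).
- *The remaining neurons.* They contribute $O(\eta^d)=O(\Delta^2)$, by (14).

Consequently,
$$\frac d{ds}\|e\|\le C\Big(\sum_\rho a_\rho c_\rho+\Lambda^{-2}\Big)\Delta,\qquad\dot\Delta=\|e\|.\tag{15}$$

**Step 5: Closing the estimate.** Let $\delta(s)=1+\min_\rho|s-s_\rho|$ and $Z=\Delta+\delta\|e\|$. Then $Z(s_0)\le2\eta$, and (15) gives
$$\frac{\dot Z}Z\le\frac{1+\dot\delta}\delta+C\delta\Big(\sum_\rho a_\rho c_\rho+\Lambda^{-2}\Big).$$
The function $\delta\le C\Lambda$ has slopes $\pm1$ and at most $J$ increasing pieces. So the first term integrates to at most $2J\log(C\Lambda)$. By (8), the second integrates to at most $C$. Therefore
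$$Z\le C\Lambda^{2J}\eta=C\Lambda^{-3}\quad\text{on }[s_0,s_*].$$
In particular $\Delta(s_*)<\Lambda^{-2}$, which forces $s_*=T$.

This proves part 1 for $s\le T$. For $s\ge T$, the loss is nonincreasing and $c_\rho\le Ce^{-d\Lambda}$, so $\|e(s)\|\le\|R(T)\|+Ce^{-d\Lambda}\le C\Lambda^{-3}$. Part 2 follows from (12), (14) and Lemma A.2, with $\omega_i$ the direction of $\zeta_\rho(\xi_i)$. ∎

### B.2 Proof of Corollary 4.2

The preceding proof uses only three facts about $\Phi$: it is a homogeneous polynomial of degree $d$, it satisfies (3), and it satisfies Lemma A.1. So it applies equally to $\Phi^\times$.

For any admissible $\sigma$, the sign copies of $\theta$ together output $2^k\Phi^\times(\theta)$. The residual of a sign-symmetric network thus has zero mean in each $g_j$. Its correlation with an arbitrary neuron $\theta$ is then $\langle R,\Phi^\times(\theta)\rangle$, which is invariant under the sign changes. By uniqueness of solutions, the copies remain copies.

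The resulting vector field is homogeneous of degree one. Hence the representatives $2^{k/d}\theta_i$ follow the flow of a $\Phi^\times$-network of width $H/2^k$ and scale $2^{k/d}\alpha$. That network has the same output and the same $\Lambda$. ∎

### B.3 Proof of Proposition 4.3

Constants may now depend on $\tau$. Let $P,P'\in B_\rho$ be the spectral projections of $(x^*x)^\rho$ and $(xx^*)^\rho$ for the eigenvalue $\nu^2$, so that $xP=P'x\ne0$. Put $\Pi w=wP$. Since $x_g=g^{-1}x$, we have $\Pi y=\Pi y_\rho\ne0$.

Let $\iota$ be the isometry that multiplies $u_1$ and $w$ on the right by $1-2P$. It multiplies $z_1$ and $xw^*$ on the left by $1-2P'$. Thus $\iota$ acts on $\Phi^\times$ through an orthogonal involution of function space. This involution fixes $y$, because
$$\langle y,z_1\otimes\dots\otimes z_k\otimes w\rangle=|G|^{-k}\langle z_1\cdots z_k,xw^*\rangle$$
for all $z_1,\dots,z_k,w$.

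**Symmetric initialization.** Suppose first that $\sum_ir_i(0)^d\le Ce^{-d\Lambda}$, and that the initial neurons form full orbits of the group of order $2^d$ generated by $\iota$ and the sign changes. As in Section B.2, this symmetry persists and the flow is that of $\Phi^\times$. Since
$$\frac d{ds}\sum_ir_i^d=d^2\langle y-f,f\rangle\le\frac{d^2\|y\|^2}4,\tag{16}$$
we have $\sum_ir_i^d\le C\Lambda$ for $s\le\tau\Lambda$.

The function $\langle R,\Phi^\times(\theta)\rangle$ is multilinear. So each $\|u_j\|^2-r^2/d$ is conserved, and $\|u_j\|^2\le r^2/d+r(0)^2$. The function is also $\iota$-invariant, so it pairs $u_1P$ only with $wP$, and conversely.

Put $q^2=\|u_1P\|^2+\|wP\|^2$. In (3), we always have $\|A_j\|_F\le\|u_j\|$. The matrices belonging to $u_1P$ and $wP$ each gain a further factor $\nu/\mu_\rho$. Hence
$$q\dot q=2r^{2-d}\langle R,\Phi^\times(u_1P,u_2,\dots,u_k,wP)\rangle\le\Big(\kappa_\rho\frac{\nu^2}{\mu_\rho^2}+C\|\Pi f\|\Big)q^2\prod_{j=2}^k\frac{\|u_j\|}r .$$

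Choose $\lambda'$ with $\lambda_\rho\nu^2/\mu_\rho^2<\lambda'<1/\tau$. When $q\ge\Lambda r(0)$, the last product is at most $(1/d+\Lambda^{-2})^{d/2-1}$. If also $\|\Pi f\|\le1/\Lambda$, then $\dot q\le\lambda'q$ for large $\Lambda$.

So, as long as $\|\Pi f\|\le1/\Lambda$, every neuron has $q_i\le\Lambda r_i(0)e^{\lambda's}$. Hölder's inequality then gives
$$\|\Pi f\|\le C\sum_iq_ir_i^k\le C\Lambda^2e^{-(1-\lambda'\tau)\Lambda}<1/\Lambda .$$
By continuity, $\|\Pi f\|<1/\Lambda$ on all of $[0,\tau\Lambda]$.

**Independent initialization.** Fix $\Lambda$, and let $(\xi_i')$ list the orbits of the first $H/2^d$ vectors $\xi_i$. As $H\to\infty$, both empirical laws converge in probability to the Gaussian law in the $d$-Wasserstein distance. After relabeling, the two initializations are therefore at distance $o(1)$ in the norm $(\sum_i\|\theta_i\|^d)^{1/d}$.

By (16), which holds for any initialization, both trajectories stay in a ball of this norm whose radius does not depend on $H$. By Hölder's inequality, the output and the vector field are Lipschitz on that ball, uniformly in $H$. Grönwall's inequality shows that the two outputs differ by $o(1)$ on $[0,\tau\Lambda]$. ∎

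## Appendix C. Proofs of the Width Bounds (Section 5)

Let $W\subset\mathbb R^G$ be the space of functions with zero mean. Under the hypothesis of Theorem 5.1, the map $u\mapsto xu^*$ is onto $W$. So the available hidden units are exactly the functions $\sigma(\sum_jz_j[g_j])$ with $z_j\in W$. From here on, products and powers of functions are pointwise.

### C.1 Constructing Products

**Lemma C.1.** *Let $|G|\ge3$, $\psi\in W$, and $L=\sum_{j\ge2}z_j[g_j]$ with $z_j\in W$. For every polynomial $Q$ of degree at most $k-1$, the function $\psi[g_1]\,Q(L)$ is a linear combination of $4k$ hidden units.*

*Proof.* Write $Q=\sum_{m=1}^kc_m\sigma^{(m)}/m!$, and consider the map
$$M:W^{2k}\to W\oplus(\mathbb R^G)^{k-1},\qquad M(b_1,\dots,b_{2k})=\Big(\sum_lb_l^m\Big)_{m=1}^k.$$
Let $b=\mathbf 1-|G|\mathbf e_g$ and $b'=\mathbf 1-|G|\mathbf e_{g'}$ with $g\ne g'$. Take the base point $(\bar b_l)=(b,2b,\dots,kb,b',2b',\dots,kb')$.

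Vandermonde matrices are invertible, so the differential of $M$ at this point has image
$$\bigoplus_{m=1}^k\big(b^{m-1}W+b'^{\,m-1}W\big).$$
For $m\ge2$, the two summands are hyperplanes with normals $b^{1-m}$ and $b'^{\,1-m}$. These normals agree at a third element of $G$ and differ at $g$, so they are not proportional. The differential is therefore onto.

By the submersion theorem, there are $\epsilon>0$ and $(b_l)$ with $M(b_l)-M(\bar b_l)=\epsilon(c_m\psi)_m$. Taylor's formula now gives
$$\sum_{l=1}^{2k}\Big(\sigma(b_l[g_1]+L)-\sigma(\bar b_l[g_1]+L)\Big)=\epsilon\,\psi[g_1]\,Q(L).\qquad∎$$

**Lemma C.2.** *For $\psi_1,\dots,\psi_k\in W$, the product $\prod_j\psi_j[g_j]$ is a linear combination of at most $4k^3$ hidden units.*

*Proof.* Suppose first that $|G|\ge3$. Let $E(z)$ and $\ell(z)$ be the Taylor polynomials of degree $k-1$ of $e^z$ and $\log(1+z)$. As polynomials in an auxiliary variable $t$,
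$$E\Big(\sum_{j\ge2}\ell(t\psi_j[g_j])\Big)\equiv\prod_{j\ge2}(1+t\psi_j[g_j])\pmod{t^k}.$$
So the left side has coefficient $\prod_{j\ge2}\psi_j[g_j]$ at $t^{k-1}$. Its degree is less than $k^2$. By interpolation, this coefficient is a fixed linear combination of its values at $k^2$ real points $t$.

Each value has the form $Q(L)$ of Lemma C.1, once the means of the functions $\ell(t\psi_j)$ are absorbed into $Q$. Multiply by $\psi_1[g_1]$ and apply that lemma $k^2$ times.

If $|G|=2$, we may take every $\psi_j$ to be the sign character $\chi$. Put $L=\sum_{j\ge2}\chi[g_j]$. It takes $k$ values, placed symmetrically about $0$. Hence $\prod_{j\ge2}\chi[g_j]$ is a polynomial in $L$ involving only degrees $m\le k-1$ with $k-m$ odd.

For such $m$, we have $\chi[g_1]L^m=\chi[g_1]^{k-m}L^m$. The full product is thus a binary form of degree $k$ in $\chi[g_1]$ and $L$. It is a combination of the $k+1$ powers $(\chi[g_1]+tL)^k$, $t=0,\dots,k$. Each power $z^k$ is in turn a combination of $\sigma(t'z)$, $t'=0,\dots,k$. This uses $(k+1)^2\le4k^3$ units. ∎

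### C.2 Proof of Theorem 5.1

Fourier inversion gives
$$y(\mathbf g)[h]=\sum_{\rho\ne\rho_{\rm triv}}\frac{n_\rho}{|G|}\operatorname{Tr}\big(\rho(g_1)\cdots\rho(g_k)\,\rho(h)\widehat x[\rho]\big).\tag{17}$$

**Upper bound.** Pair conjugate irreps and expand the traces. Then $y$ is a combination, with coefficients in $\mathbb R^G$, of the real and imaginary parts of $\sum_{\rho\in\mathcal J}n_\rho^{k+1}$ products $\prod_j\psi_j[g_j]$. Each $\psi_j$ is a matrix entry of a nontrivial irrep, so it has zero mean.

Such a product is the value at $t=\mathrm i$ of
$$\prod_j\big(\operatorname{Re}\psi_j[g_j]+t\operatorname{Im}\psi_j[g_j]\big),$$
a polynomial of degree at most $k$ in $t$. Its real and imaginary parts therefore lie in the real span of the $k+1$ values at $t=0,\dots,k$. This recovers the count of $(k+1)n_\rho^{k+1}$ real products in Marchetti et al. By Lemma C.2, each costs at most $4k^3$ units.

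**Lower bound.** Put $g_d=h$, and view a function of $(g_1,\dots,g_d)$ as a matrix. Its rows are indexed by the odd positions and its columns by the even positions.

A preactivation is a sum $L_1+L_2$ of a row function and a column function. The matrix
$$\sigma(L_1+L_2)=\sum_{m=0}^kL_1^m\,\sigma^{(m)}(L_2)/m!$$
has rank at most $k+1$. Multiplying by $w[g_d]$ only rescales rows or columns. So a network has rank at most $(k+1)H$.

The matrix entries of the nontrivial irreps are linearly independent functions on $G$. So are the entries of the matrices $\rho(h)\widehat x[\rho]$, by invertibility. In these bases, (17) is a direct sum over $\rho$, and each trace has one summation index for every cyclically adjacent pair of positions.

The $\rho$-summand is therefore a Kronecker product. Each adjacent pair of opposite parity contributes an $n_\rho\times n_\rho$ identity matrix, and a pair of equal parity contributes a factor of rank one. There are $2\lceil k/2\rceil$ pairs of opposite parity. Zero loss thus requires
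$$(k+1)H\ \ge\sum_{\rho\ne\rho_{\rm triv}}n_\rho^{\,2\lceil k/2\rceil}\ \ge\ \sum_{\rho\in\mathcal J}n_\rho^{\,2\lceil k/2\rceil}.\qquad∎$$
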